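# Square-Root Requential Coding: Compressing Models Below the Teacher-Student KL

Claude

*Autonomous unpublished manuscript*

## Abstract

A short code for a trained model limits what the model can have taken from its data. Requential coding (Qiu et al., 2026) describes a distilled student in about $\sum_t k_t$ bits, where $k_t$ is the teacher-student KL divergence of batch $t$. Better relative entropy codes change only the logarithmic corrections to this bound. We improve its leading term. When Gaussian noise is added to the batch gradient, the student can be coded exactly in about $\sum_t\min\{k_t,\sqrt{r_tk_t}\}$ bits, where $r_t$ compares the scale of the minibatch noise with that of the added noise. The bound holds for every architecture, optimizer and adaptive teacher, has no explicit dependence on parameter count, and never exceeds the original. With noise at any fixed fraction of the minibatch scale, the cost of a step grows as the square root of the batch size instead of linearly. A lower bound shows that the rate is optimal in the worst case, with sharp leading constant when $r_t\ll k_t$ or $r_t\ge k_t$. The same code applies to models trained on real data. For noise-free SGD, we give a lossy code that discounts early steps under weight decay.

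## 1 Introduction

The description length of a model is useful only to the extent that we can bound it well. Among the strongest known bounds for large generative models is requential coding [1, 2]. A student $P_t$ trains on batches from a teacher $Q_t$, and each batch is transmitted using the student as a reference. Writing $k_t=\mathrm{KL}(Q_t\|P_t)$, the main theorem of Qiu et al. [1, Theorem A.2] bounds the sum of the conditional expected message lengths by

$$
\sum_{t=0}^{T-1}\big[k_t+2\log(1+k_t)+\kappa\big],\qquad \kappa\approx5.21. \tag{1}
$$

For large batches nearly all of this cost lies in the first term, which is proportional to the batch size $B$. Yet the optimizer never uses the individual examples. It uses the average of their gradients, and that average is already uncertain at the scale $B^{-1/2}$.

We introduce *square-root requential coding*, which transmits the noisy average gradient and leaves the batch with the encoder. This alone is not enough, since in high dimension the usual Gaussian code for a gradient is also linear in $B$ at that precision. The saving comes from combining two facts: the gradient is an average, and the student can nearly predict the examples being averaged. Together they reduce the cost from order $B$ to order $\sqrt B$.

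Our main result replaces $k_t$ in (1) by $\min\{k_t,\sqrt{r_tk_t}\}$, up to logarithmic terms (Section 3). No code can do better in the worst case, and without noise the leading term of (1) cannot be lowered at all (Section 4.1). We also make progress on two questions left open in [1]: coding a model that was not trained by distillation (Section 4.2), and removing forgotten information from the code (Section 4.3).

## 2 Background

We review the coding primitive and the bounds closest to ours. Logarithms are base 2 and information is in bits, unless a proof says it works in nats.

**Relative Entropy Coding.** Given shared randomness, relative entropy coding (REC) conveys a sample from a target distribution at a cost close to its KL divergence from a reference known to the decoder. We use the Poisson functional representation [3, 4]. The overhead above the KL is now understood very precisely [5–7], and Li [7] determined its worst case down to the constant term. Substituting these results into (1) leaves $\sum_tk_t$ in place. We instead change the object being sent and its reference.

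**Compressing Noisy Updates.** Gaussian gradient noise is part of Langevin training [8] and private SGD [9]. Noisy weights and updates can be coded directly [10–12]. With a Gaussian reference, an update $u$ under noise of variance $\sigma^2$ costs about $\|u\|^2\log e/(2\sigma^2)$ bits in high dimension. These codes do not use the student's ability to generate data. Some additional structure is needed, because in infinite dimension a power constraint yields nothing beyond the smaller of the input information and the energy bound [13].

**Information and Gaussian Width.** Maurey's sampling argument [14] approximates an average by a few of its terms, and underlies our explicit code. The cost of coding a Gaussian location family is controlled by its Gaussian width, through McMullen's inequality [15, 16]. Coupling a signal with the innovation of its noisy observation is familiar from stochastic localization [17], and recent work compares Gaussian width with integrated estimation error [18, 19]. We combine that coupling with a per-example information bound in the style of Bu, Zou and Veeravalli [20]. These tools are known. Our contribution is the resulting inequality for averages, the code built from it, and the matching converse.

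## 3 Square-Root Requential Coding

### 3.1 Method

Examples, such as token sequences, lie in a finite set $\mathcal X$. The student's state $\theta_t$ includes any optimizer buffers, and $\theta_0$ is known to the decoder. The state determines a distribution $p_t$ on $\mathcal X$, a map $v_t:\mathcal X\to\mathbb R^d$, and a noise level $\sigma_t\ge0$. Typically $v_t(x)$ is the gradient on example $x$, possibly clipped or preconditioned.

Let $P_t=p_t^{\otimes B}$. The teacher $Q_t\ll P_t$ is any distribution on batches, and may depend on the history. A training step is

$$
X_t\sim Q_t,\qquad Y_t=\frac1B\sum_{i=1}^Bv_t(X_{t,i})+\sigma_tZ_t,\qquad \theta_{t+1}=G(\theta_t,Y_t), \tag{2}
$$

where $Z_t$ is a fresh standard Gaussian vector and $G$ is any measurable update rule. We assume neither smoothness nor convexity. Define

$$
\Gamma_t^2=\frac1B\sum_{i=1}^B\mathbb E_{Q_t}\|v_t(X_{t,i})\|^2,\qquad r_t=\frac{\Gamma_t^2\log e}{2B\sigma_t^2},
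$$

with $r_t=\infty$ when $\sigma_t=0$. For i.i.d. examples, $\Gamma_t^2/B$ bounds the total variance of the batch gradient, so $r_t$ measures minibatch noise against added noise.

At each step the encoder chooses between two modes. In the first it sends $X_t$, as in [1]. In the second it sends $Y_t$. The reference is then the noisy gradient of a batch drawn from an auxiliary distribution, which the decoder derives from the student and one transmitted scalar.

**Code Length.** Let $\ell_t$ be the length of message $t$, and let $\mathcal F_{t-1}$ be the history before it, including $Q_t$. Theorem A.4 shows that the decoded trajectory has exactly the law (2), and that

$$
\boxed{\;\sum_{t=0}^{T-1}\mathbb E[\ell_t\mid\mathcal F_{t-1}]\le\sum_{t=0}^{T-1}\big[D_t+2\log(1+D_t)+5\big],\qquad D_t=\min\Big\{k_t,\ \sqrt{r_tk_t}+3\log(1+k_t)+3\Big\}.\;} \tag{3}
$$

Here $D_t=k_t$ when $\sigma_t=0$. The first mode works for any update rule, including those not of the form (2), so (3) implies (1). The decoder needs no knowledge of the teacher, of $k_t$, or of $r_t$.

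**Runtime.** Evaluating (3) takes only the teacher-student KL and the per-example gradient norms. Computing the auxiliary distribution is expensive, since it solves a concave program over distributions on $\mathcal X^B$. This is harmless for a description-length certificate, but matters when decoding time is counted.

For that case we give an explicit *sub-batch code*. It sends $m$ of the $B$ examples, then sends $Y_t$ relative to a Gaussian centered at their average gradient. For i.i.d. batches with $r_t\le k_t$, its leading cost is at most $2\sqrt{r_tk_t}+k_t/B$ (Proposition A.5). Its decoder generates and backpropagates at most $\lceil B\sqrt{r_t/k_t}\rceil$ examples per step. As in [1], actual encoding can be prohibitively slow.

### 3.2 Comparison with Existing Codes

Suppose the teacher draws i.i.d. examples, with per-example KL $\mu$ and gradient covariance $\Sigma$. In the quadratic form of any positive semidefinite matrix $H$, the mean squared error of $Y_t$ about the expected gradient is

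$$
\operatorname{tr}(H\Sigma)/B+\sigma^2\operatorname{tr}H .
$$

Allowing the second term to be any fixed fraction of the first gives $\sigma^2\propto1/B$, and hence a value of $r$ that does not depend on $B$. As $B\to\infty$, the dimension-free leading costs per step are as follows.

| Code | Bits per step |
|---|---|
| Requential coding [1], with or without [5–7] | $B\mu$ |
| Gaussian coding of the gradient [10, 12] | up to $Br$ |
| Sub-batch code (Proposition A.5) | $2\sqrt{B\mu r}$ |
| Square-root code (Theorem A.4) | $\sqrt{B\mu r}$ |
| Any exact code, worst case (Theorem C.1) | at least $(1-o(1))\sqrt{B\mu r}$ |

On a step whose batch gradient is very small, the Gaussian code can be the shortest. It can be offered as a third mode for one more bit.

## 4 Understanding the Limits of Requential Compression

### 4.1 The Square Root Is Optimal

Fix the per-example divergence $\mu>0$ and let $k=B\mu$. Among runs with $k_t\le k$ and $r_t\le r$, the best worst-case expected code length is

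$$
(1+o(1))\,T\min\{k,\sqrt{rk}\} \tag{4}
$$

whenever the minimum tends to infinity and either $r/k\to0$ or $r\ge k$. In the remaining range, (4) holds up to an absolute constant factor.

The lower bound (Theorem C.1) allows the encoder to see all teachers in advance, and asks the decoder only for the final student. The hard instance is a softmax table learning unrelated facts. When $r\ll k$, a fact must appear about $\sqrt{k/r}$ times in a batch to rise above the noise. The cumulative KL charges for every appearance, although the student learns the fact once.

### 4.2 Models Trained on Real Data Can Be Coded Directly

Take $Q_t$ to be the point mass on a real batch $x_t$. Then (2) is ordinary noisy training, $k_t=\log 1/P_t(x_t)$, and $\sum_tk_t$ is the prequential code length $L_{\rm preq}$ of the run. By Cauchy–Schwarz, the leading term of (3) is at most

$$
\sqrt{L_{\rm preq}\sum\nolimits_t r_t}.
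$$

A teacher trained with gradient noise therefore has an exact code of its own, with no loss from distillation. The entropy of the data enters only under the square root.

### 4.3 Early Steps Can Be Discounted Without Training Noise

By (4), a general improvement for noise-free training must be lossy. Consider an autoregressive softmax student with $n$ tokens per batch and token-averaged log-likelihood gradients $g_t$. Suppose its final weights are

$$
\theta_T=\bar\theta+\sum_t c_tg_t, \tag{5}
$$

with $\bar\theta$ and the scalars $c_t$ fixed in advance. This covers SGD with momentum, weight decay and iterate averaging.

Suppose also that the parameter gradient of every logit stays in a fixed symmetric convex compact set $\mathcal A$, with radius $\gamma>0$ and Gaussian width $\omega=\mathbb E\max_{u\in\mathcal A}\langle u,Z\rangle$. Theorem D.1 codes the perturbed weights $\theta_T+\tau Z$ in $F+O(\log(2+F))$ expected bits, where

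$$
F=\sum_t\Big[\frac{2\omega}{\gamma}\,\mathbb E\sqrt{\rho_tk_t}+\rho_t\Big],\qquad \rho_t=\frac{\gamma^2c_t^2\log e}{2n\tau^2}. \tag{6}
$$

For SGD with step size $\eta$ and weight decay $\lambda$, we have $c_t=\eta(1-\eta\lambda)^{T-1-t}$. When $0<\eta\lambda<1$, old divergences are discounted geometrically. The bound then stays bounded in $T$ if the $k_t$ do, and it can decrease as training continues.

The price is the factor $\omega/\gamma$. For a linear head on frozen features with $N$ possible context-token pairs, it is at most $\sqrt{2\ln(2N)}$. For a deep network it generally grows with model size. Discounting by weight decay also appears in the bounds of Mou et al. [21] for Langevin dynamics, which use noise at every step.

## 5 Discussion

The cumulative KL is the right worst-case cost for a student that sees its gradients exactly. For a student that sees them through Gaussian noise, the right cost is (4).

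Several questions remain. We have not determined the sharp constant when $r/k$ is fixed in $(0,1)$. The constant 1 in front of $\sqrt{r_tk_t}$ uses an inefficient decoder, and our efficient decoder attains 2. The discounted bound (6) is lossy, depends on a Gaussian width, and does not cover Adam, so it answers the question of forgetting only in part. Finally, we ran no experiments. The saving for a particular language model depends on how small $r_t$ can be made without harming its training.

## References

1. S. Qiu, M. Finzi, Y. Zheng, K. Zhang, A. G. Wilson. Requential coding: Pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.
2. M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter, A. G. Wilson. From entropy to epiplexity. arXiv:2601.03220, 2026.
3. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
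4. C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
5. S. Hill, F. Alajaji, T. Linder, G. Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076, 2026.
6. G. Flamich, S. Hill, F. Alajaji, T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.
7. C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.
8. M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
9. M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
10. M. Havasi, R. Peharz, J. M. Hernández-Lobato. Minimal random code learning. *ICLR*, 2019.
11. M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. arXiv:2310.20682, 2023.
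12. Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.
13. F. P. Calmon, Y. Polyanskiy, Y. Wu. Strong data processing inequalities for input constrained additive noise channels. arXiv:1512.06429, 2015.
14. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
15. P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.
16. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
17. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.
18. I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
19. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.
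20. Y. Bu, S. Zou, V. V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.
21. W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning. *COLT*, 2018.
22. R. S. Liptser, A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
23. T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
24. J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. *Indag. Math.*, 1974.
25. T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

## Appendix Outline

Appendix A proves (3) and analyzes the sub-batch code. Appendix B controls realized lengths. Appendix C proves the lower bound in (4), and Appendix D proves (6).

## A Code Length

### A.1 One REC Call

We use the following fact from [3, 4]. Let $\nu\ll R$ be distributions on a Polish space, with $w=d\nu/dR$. Let $W_1,W_2,\ldots$ be i.i.d. from $R$, and let $\mathsf T_1<\mathsf T_2<\cdots$ be an independent unit-rate Poisson process. Then $J=\arg\min_i\mathsf T_i/w(W_i)$ satisfies

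$$
W_J\sim\nu,\qquad \mathbb E[J\mid W_J]\le1+w(W_J). \tag{7}
$$

As in [1], we send $J$ with the Elias delta code, whose length is at most $\log J+2\log(1+\log J)+1$. The next bound is a standard consequence.

**Lemma A.1 (Mean length of one call).** If $K=\mathrm{KL}(\nu\|R)$, the expected length is at most $K+2\log(1+K)+4$.

*Proof.* By (7), Jensen's inequality and $\mathbb E_\nu[1/w]\le1$,

$$
\mathbb E\log J\le\mathbb E_\nu\log(1+w)=K+\mathbb E_\nu\log(1+1/w)\le K+1.
$$

A second use of Jensen's inequality bounds the mean length by $K+2+2\log(2+K)$. Finally, $2+K\le2(1+K)$. ∎

### A.2 Information in a Noisy Average

Fix one step with $\sigma>0$, drop the index $t$, and restrict $\mathcal X$ to the support of $p$. Write $U(x)=\frac1B\sum_iv(x_i)$. For a distribution $Q$ on $\mathcal X^B$, let $X\sim Q$ and $Y=U(X)+\sigma Z$. Denote the law of $Y$ by $\nu_Q$, or by $\nu_x$ when $Q$ is the point mass at $x$. Set

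$$
I(Q)=I(X;Y),\qquad k(Q)=\mathrm{KL}(Q\|P),\qquad r(Q)=\frac{\log e}{2B^2\sigma^2}\sum_i\mathbb E_Q\|v(X_i)\|^2 .
$$

**Lemma A.2 (Information inequality).** For every $Q$ and every $a\in(0,1)$,

$$
(1-a)I(Q)\le a\,k(Q)+\frac{r(Q)}{4a}.
$$

*Proof.* Work in nats, and rescale $v$ so that $\sigma=1$. Write $U=U(X)$. Let $\beta$ be a standard Brownian motion in $\mathbb R^d$ independent of $X$. For $s\in[0,1]$ put

$$
O_s=sU+\beta_s,\qquad \widehat U_s=\mathbb E[U\mid O_{[0,s]}],
$$

and realize $Y$ as $O_1$. The bridge $O_s-sO_1=\beta_s-s\beta_1$ is independent of $(X,Y)$. Hence $X\to Y\to O_{[0,1]}$ is a Markov chain, and $I(X;O_{[0,1]})=I(Q)$.

Since $U$ is bounded, two classical results apply. The innovation theorem [22] says that $O_s-\int_0^s\widehat U_u\,du$ is a standard Brownian motion. Duncan's theorem [23] says that

$$
I(X;O_{[0,1]})=\frac12\int_0^1\mathbb E\|U-\widehat U_s\|^2ds.
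$$

The innovation at time one,

$$
\xi=\beta_1+\int_0^1(U-\widehat U_s)\,ds,
$$

is therefore a standard Gaussian vector and a function of $O_{[0,1]}$. Because $\beta_1$ is independent of $U$, and $\widehat U_s$ is orthogonal in $L^2$ to $U-\widehat U_s$,

$$
\mathbb E\langle U,\xi\rangle=\int_0^1\mathbb E\|U-\widehat U_s\|^2ds=2I(Q). \tag{8}
$$

We now bound this correlation one example at a time. For any vector $u$, the Donsker–Varadhan inequality gives

$$
\mathbb E[\langle u,\xi\rangle\mid X_i=x]\le\mathrm{KL}\big(\mathrm{Law}(\xi\mid X_i=x)\,\|\,\mathcal N(0,I_d)\big)+\tfrac12\|u\|^2 .
$$

Take $u=v(x)/(2aB)$, average over $X_i$, and sum over $i$. By (8),

$$
\frac{I(Q)}a\le\sum_iI(X_i;\xi)+\frac{r(Q)}{4a^2}. \tag{9}
$$

Finally,

$$
\sum_iI(X_i;\xi)\le\sum_iI(X_i;Y)\le\sum_i\mathbb E\,\mathrm{KL}(Q_{X_i|Y}\|p)\le\mathbb E\,\mathrm{KL}(Q_{X|Y}\|P)=I(Q)+k(Q).
$$

The first inequality is data processing. The second adds the nonnegative terms $\mathrm{KL}(Q_{X_i}\|p)$. The third is superadditivity of relative entropy with respect to the product measure $P$. Substitute into (9) and multiply by $a$. ∎

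### A.3 One Reference for All Teachers

Lemma A.2 concerns one teacher at a time, whereas the decoder must choose its reference without knowing the teacher. We adapt the perturbation argument behind the redundancy-capacity theorem [24].

**Proposition A.3 (Universal reference).** For every $a\in(0,1)$ there is a distribution $\widetilde P_a$ on $\mathcal X^B$, determined by $(p,v,\sigma,B,a)$, such that for all $Q$,

$$
\mathrm{KL}(\nu_Q\|\nu_{\widetilde P_a})\le a\,k(Q)+\frac{r(Q)}{4a}. \tag{10}
$$

*Proof.* On the simplex of distributions on $\mathcal X^B$, define

$$
\Psi(Q)=(1-a)I(Q)-a\,k(Q)-\frac{r(Q)}{4a}.
$$

The function $I$ is concave, $k$ is strictly convex, $r$ is linear, and all three are continuous. So $\Psi$ has a unique maximizer $\widetilde P=\widetilde P_a$. By uniqueness it varies continuously with $(p,v,\sigma)$ for each fixed support of $p$, so it is a measurable function of the student's state. Lemma A.2 gives $\Psi(\widetilde P)\le0$.

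Fix $Q$ and $\epsilon\in(0,1)$. Let $Q_\epsilon=(1-\epsilon)\widetilde P+\epsilon Q$ and $\Delta_\epsilon=\mathrm{KL}(\nu_Q\|\nu_{Q_\epsilon})$. For any $Q'$,

$$
\sum_xQ'(x)\,\mathrm{KL}(\nu_x\|\nu_{Q_\epsilon})=I(Q')+\mathrm{KL}(\nu_{Q'}\|\nu_{Q_\epsilon}).
$$

The left side is linear in $Q'$. Applying the identity to $Q_\epsilon$, $\widetilde P$ and $Q$, and dropping nonnegative terms, gives

$$
I(Q_\epsilon)\ge(1-\epsilon)I(\widetilde P)+\epsilon\Delta_\epsilon .
$$

Data processing gives $\mathrm{KL}(Q\|Q_\epsilon)\ge\Delta_\epsilon$, so

$$
\begin{aligned}
k(Q_\epsilon)&=(1-\epsilon)\big[k(\widetilde P)-\mathrm{KL}(\widetilde P\|Q_\epsilon)\big]+\epsilon\big[k(Q)-\mathrm{KL}(Q\|Q_\epsilon)\big]\\
&\le(1-\epsilon)k(\widetilde P)+\epsilon k(Q)-\epsilon\Delta_\epsilon .
\end{aligned}
$$

Combine these two bounds with weights $1-a$ and $a$, and use the linearity of $r$:

$$
\Psi(\widetilde P)\ge\Psi(Q_\epsilon)\ge(1-\epsilon)\Psi(\widetilde P)+\epsilon\Big[\Delta_\epsilon-a\,k(Q)-\frac{r(Q)}{4a}\Big].
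$$

The bracket is thus at most $\Psi(\widetilde P)\le0$. Letting $\epsilon\to0$ proves (10), by lower semicontinuity of relative entropy. ∎

### A.4 Expected Code Length

**Theorem A.4 (Square-root code length).** For every process of the form (2), there is a prefix-free code with shared randomness whose decoded trajectory has exactly the law (2) and whose message lengths satisfy (3) almost surely. Message $t$ is produced without knowledge of later teachers, and $\theta_{t+1}$ is decoded from messages $0,\ldots,t$.

*Proof.* Each step uses fresh shared randomness. Condition on $\mathcal F_{t-1}$ and drop the index $t$. The message starts with one bit naming the mode.

If $D=k$, the encoder sends $X\sim Q$ by REC with reference $P$, and both sides read an independent $Z$ from the shared randomness. By Lemma A.1 the mean length is at most $D+2\log(1+D)+5$.

If $D<k$, put $S=\sqrt{rk}$. Then $S<k$, and hence $r\le S$. Define

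$$
j=\lfloor k\rfloor+1,\qquad b=\lfloor S\rfloor+1\le j,\qquad a=\frac b{2j}\le\frac12 .
$$

The encoder sends $j$ with the Elias gamma code, in at most $2\log j+1$ bits, and then $b$ in $\lceil\log j\rceil$ bits. This header has length $h\le3\log(1+k)+2$. The decoder can now compute $\widetilde P_a$.

Next the encoder sends $Y\sim\nu_Q$ by REC with reference $\nu_{\widetilde P_a}$. By (10), the divergence $K$ of this call satisfies

$$
K\le\frac{bk}{2j}+\frac{rj}{2b}\le\frac{S+1}2+\frac{S^2+r}{2b}\le S+1,
$$

where the last step uses $b>S\ge r$. Thus $h+K\le D$. By Lemma A.1, the mean length is at most

$$
1+h+K+2\log(1+K)+4\le D+2\log(1+D)+5 .
$$

In case later teachers depend on the batch, the encoder privately draws $X$ from its conditional law given $Y$.

In both modes, $(X,Y)$ has the conditional law required by (2), and both sides compute $G(\theta,Y)$. Induction on $t$ proves exactness. Each message is self-delimiting, and summing the conditional bounds proves (3). ∎

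### A.5 An Explicit Code with a Fast Decoder

For $B\ge2$ and $\sigma>0$, define the centered counterpart of $r$ by

$$
r'=\frac{\log e}{2B\sigma^2}\,\mathbb E_Q\Big[\frac1{B-1}\sum_i\|v(X_i)-U(X)\|^2\Big].
$$

We always have $r'\le rB/(B-1)$. For i.i.d. batches the expectation equals the trace of the gradient covariance, so $r'\le r$.

**Proposition A.5 (Sub-batch code).** For $1\le m\le B$, let $F_m=\frac mBk+(\frac Bm-1)r'$. One step of (2) can be coded exactly with mean length at most

$$
F_m+4\log(1+F_m)+\lceil\log B\rceil+8 .
$$

The decoder generates $m$ student samples, evaluates $v$ on them, and generates one Gaussian vector. If $0<r'\le k$, then $m=\lceil B\sqrt{r'/k}\rceil$ gives $F_m\le2\sqrt{r'k}-r'+k/B$. If $r'=0$, then $F_1=k/B$.

*Proof.* The encoder sends $m$, and both sides draw a uniform $m$-subset $M\subseteq\{1,\ldots,B\}$ from the shared randomness. The first REC call sends $X_M$ from the marginal $Q_M$, with reference $p^{\otimes m}$. Han's inequality [25] states that $\mathbb E_MH(Q_M)\ge\frac mBH(Q)$, where $H$ denotes entropy. Cross-entropy against a product measure is additive, so

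$$
\mathbb E_M\mathrm{KL}(Q_M\|p^{\otimes m})\le\frac mBk .
$$

The encoder privately completes the batch from its conditional law under $Q$. Let $U_M=\frac1m\sum_{i\in M}v(X_i)$. The second call has target $\mathcal N(U,\sigma^2I_d)$ and reference $\mathcal N(U_M,\sigma^2I_d)$, so its divergence is $\|U-U_M\|^2\log e/(2\sigma^2)$.

The completed batch has law $Q$ and is independent of $M$. The variance formula for sampling without replacement gives

$$
\mathbb E\big[\|U-U_M\|^2\mid X\big]=\Big(\frac1m-\frac1B\Big)\frac1{B-1}\sum_i\|v(X_i)-U\|^2 .
$$

The second divergence therefore has mean $(B/m-1)r'$. Apply Lemma A.1 to both calls and use Jensen's inequality. With indexed shared randomness, the decoder generates only the two selected proposals. The last two claims follow by substitution. ∎

## B Bounding the Realized Code Length

Number the REC calls of either code by $i=1,2,\ldots$. Let $w_i$ be the density ratio of target to reference at the sample selected in call $i$.

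**Theorem B.1 (Realized length).** Fix $\delta\in(0,1)$, and put $\Lambda_n=\sum_{i\le n}\log(1+w_i)+\log(1/\delta)$. With probability at least $1-\delta$, simultaneously for all $n$, the first $n$ indices occupy at most

$$
\Lambda_n+2n\log(1+\Lambda_n/n)+n
$$

bits.

*Proof.* By (7), the product $\prod_{i\le n}J_i/(1+w_i)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, with probability at least $1-\delta$ we have $\sum_{i\le n}\log J_i\le\Lambda_n$ for all $n$. Sum the Elias delta bounds and use concavity of the logarithm. ∎

Header lengths are known exactly and are added to this bound. For the sub-batch code with i.i.d. teachers, every $w_i$ is a ratio of model likelihoods or of Gaussian densities. The bound can then be evaluated on a single run, without the expected variance that appears in [1, Appendix B].

## C Lower Bound

**Theorem C.1 (Optimality).** For every $\varepsilon\in(0,1)$ and $\mu>0$ there are constants $A=A(\varepsilon)$ and $C=C(\varepsilon,\mu)$ with the following property. Let $B,T\ge1$, $k=B\mu$ and $r\in(0,\infty]$. Suppose $\min\{k,\sqrt{rk}\}\ge C$, and either $r\le k/A^2$ or $r\ge k$.

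Then there is a softmax student of the form (2), and a finite family of teacher sequences with i.i.d. batches, $k_t\le k$ and $r_t\le r$, such that the following holds. Any prefix-free code with shared randomness that reproduces the law of the final student for every member of the family has expected length at least

$$
(1-\varepsilon)\,T\min\{k,\sqrt{rk}\}
$$

for some member. When $r=\infty$, the student uses no noise.

*Proof.* Work in nats. Put $\delta=\varepsilon/6$. Choose a vocabulary size $V$ so large that $L=\ln V$ satisfies

$$
L\ge\max\{\mu,\delta^{-2}\},\qquad e^{-\delta^2L}+(4\pi L)^{-1/2}\le\delta .
$$

Set $A=\delta^{-3}$ and $C=L/\delta$. We choose $k'\in(0,k]$ and an integer $s\ge1$ below. Let $q=k'/(BL)\le1$.

*The student and teachers.* A table $\phi\in\mathbb R^{s\times V}$ defines a distribution that outputs a blank with probability $1-q$, and the pair $(j,y)$ with probability $\frac qs\operatorname{softmax}(\phi_j)_y$. The student has $T$ tables, initially zero. An example consists of one independent draw from each table. At step $t$, the map $v_t$ is the log-likelihood gradient with respect to table $t$, and the update adds $Y_t$ to that table. The noise variance is $\sigma^2=q/(2Br)$.

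A teacher sequence is indexed by labels $y_{t,j}\in\{1,\ldots,V\}$. At step $t$ it agrees with the student on all tables except table $t$. There it outputs a blank with probability $1-q$, and each pair $(j,y_{t,j})$ with probability $q/s$.

Table $t$ is still zero at step $t$, so $k_t=BqL=k'$. The gradient vanishes on a blank. On $(j,y)$ it equals $e_y-\mathbf 1/V$ in row $j$ and zero elsewhere. Hence $\Gamma_t^2\le q$ and $r_t\le r$.

*Reading labels from the student.* Let $\widehat y_{t,j}$ be the most probable label in row $j$ of the final table $t$, with ties broken by a fixed rule. The number $n$ of appearances of that row in batch $t$ is binomial, with mean $\bar n=k'/(sL)$. For $\sigma>0$, the signal in the correct entry exceeds that in the others by

$$
\frac n{B\sigma}=n\sqrt{r/k'}\,\sqrt{2L}
$$

noise standard deviations.

Suppose $n\sqrt{r/k'}\ge1+\delta$. An error then requires the standardized noise to be at most $-\delta\sqrt{2L}$ in the correct entry, or at least $\sqrt{2L}$ in another entry. By the Gaussian tail bounds and a union bound, this has probability at most $e^{-\delta^2L}+(4\pi L)^{-1/2}\le\delta$. When $\sigma=0$, the label is correct as soon as $n\ge1$.

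*From labels to bits.* Draw all labels independently and uniformly. Let $\alpha$ be a lower bound on the probability that each one is read correctly. Let $\mathsf m$ be the message, and let $\Omega$ be the shared randomness, which is independent of the labels. Kraft's inequality, data processing, independence of the labels, and Fano's inequality give, in turn,

$$
\mathbb E|\mathsf m|\ln2\ge H(\mathsf m\mid\Omega)\ge I(y;\widehat y)\ge\sum_{t,j}I(y_{t,j};\widehat y_{t,j})\ge Ts(\alpha L-1). \tag{11}
$$

*Case $r\le k/A^2$.* Put $S=\sqrt{rk}$, $k'=k$ and

$$
s=\Big\lfloor\frac{(1-\delta)S}{(1+\delta)L}\Big\rfloor .
$$

Since $S\ge L/\delta$, we have $sL\ge(1-3\delta)S>0$. Also $\bar n\ge\frac{1+\delta}{1-\delta}\sqrt{k/r}\ge A$. By Chebyshev's inequality, $n\ge(1-\delta)\bar n$ except with probability at most $1/(\delta^2\bar n)\le\delta$. On that event $n\sqrt{r/k}\ge1+\delta$. We may therefore take $\alpha=(1-\delta)^2$. Using $1/L\le\delta^2$,

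$$
s(\alpha L-1)\ge(1-2\delta)sL\ge(1-5\delta)S .
$$

*Case $r\ge k$.* Put $k'=k/(1+\delta)^2$ and $s=\lceil k'/(\delta L)\rceil$. One appearance now suffices, and $\bar n\le\delta$. Since $\Pr(n\ge1)\ge1-e^{-\bar n}\ge(1-\delta)\bar n$, we may take $\alpha=(1-\delta)^2\bar n$. Using $s\le\delta k'+1$ and $k\ge1/\delta$,

$$
s(\alpha L-1)=(1-\delta)^2k'-s\ge(1-3\delta)k'-1\ge(1-6\delta)k .
$$

In both cases, (11) gives the claimed bound on average over the family, and hence for some member. ∎

**Deriving (4).** When $k$ and $r$ are given in advance, the header in Theorem A.4 is unnecessary. If $r<k$, take $a=\frac12\sqrt{r/k}$ in (10), so that every call has divergence at most $\sqrt{rk}$. Otherwise send the batch. Lemma A.1 then gives the upper bound in (4), and Theorem C.1 gives the lower bound.

For the remaining range, fix $\varepsilon=1/2$ and suppose $k/A^2<r<k$ and $k\ge AC$. Applying the theorem with $k/A^2$ in place of $r$ gives the lower bound $Tk/(2A)\ge T\sqrt{rk}/(2A)$.

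## D Coding the Final Weights of Noise-Free SGD

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2I_d)$. McMullen's inequality [15], in the coding form used in [16], states that a convex compact set $\mathcal K$ of Gaussian width $\omega(\mathcal K)$ satisfies

$$
\int\sup_{u\in\mathcal K}\varphi_\tau(y-u)\,dy\le e^{\omega(\mathcal K)/\tau}. \tag{12}
$$

**Theorem D.1 (Discounted code length).** Under the assumptions of Section 4.3, for every $\tau>0$ there is a prefix-free code with shared randomness whose output, given the training run, has law $\mathcal N(\theta_T,\tau^2I_d)$. Its expected length is at most $F+O(\log(2+F))$, where $F$ is given by (6) and the implied constant is absolute.

*Proof.* Work in nats, and list the tokens of each batch in order of generation. Let $y_{t,i}$ be token $i$ of batch $t$. Let $q_{t,i}$ and $p_{t,i}$ be its conditional laws under teacher and student, and let $f_{t,i}(y)\in\mathcal A$ be the gradient of the logit of $y$. The log-likelihood gradient of this token is

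$$
\sum_y\big(q_{t,i}(y)-p_{t,i}(y)\big)f_{t,i}(y)+\Big[f_{t,i}(y_{t,i})-\sum_yq_{t,i}(y)f_{t,i}(y)\Big].
$$

The first term lies in $\|q_{t,i}-p_{t,i}\|_1\mathcal A$. The second is a martingale difference with second moment at most $\gamma^2$. By (5) we can write $\theta_T-\bar\theta=u+\zeta$, where

$$
u\in b\mathcal A,\qquad b=\sum_t\frac{|c_t|}n\sum_i\|q_{t,i}-p_{t,i}\|_1,\qquad \mathbb E\|\zeta\|^2\le\frac{\gamma^2}n\sum_tc_t^2 .
$$

Pinsker's inequality, conditional Jensen and the chain rule for KL give $\mathbb Eb\le\sum_t|c_t|\,\mathbb E\sqrt{2k_t/n}$.

The encoder sends $j=\lfloor b\omega/\tau\rfloor+1$ with the Elias gamma code. The set $\mathcal K_j=(j\tau/\omega)\mathcal A$ contains $u$ and has width $j\tau$. Let $R_j$ be the density proportional to $\sup_{u'\in\mathcal K_j}\varphi_\tau(\cdot-u')$. By (12), $R_j\ge e^{-j}\varphi_\tau(\cdot-u)$, and so

$$
\mathrm{KL}\big(\mathcal N(u+\zeta,\tau^2I_d)\,\|\,R_j\big)\le j+\frac{\|\zeta\|^2}{2\tau^2}.
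$$

The right side has expectation at most

$$
1+\frac\omega\tau\sum_t|c_t|\,\mathbb E\sqrt{2k_t/n}+\frac{\gamma^2}{2n\tau^2}\sum_tc_t^2=1+F .
$$

The encoder makes one REC call with this target and reference, and the decoder adds $\bar\theta$. By Lemma A.1 and Jensen's inequality, the header and the REC overhead contribute $O(\log(2+F))$. ∎
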